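# How Many Intervals Is a Distribution Worth to an Online Algorithm?

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributionally-robust competitive ratio (DRCR) evaluates an online algorithm that is told only that its input lies in certain intervals with certain probabilities. It lies between the worst-case ratio and the average-case ratio attainable when the input distribution is known. We determine how closely it can approach the average-case ratio for ski rental and online search, and find three regimes. Nested intervals leave a gap even when all confidence levels are reported. For ski rental this gap is exactly $1/((e-1)e^{1/(e-1)}-1)\approx0.482$, compared with $0.582$ without predictions. With $k$ quantiles at preset levels, the gap decays as $1/\sqrt k$, and we find the leading constants and asymptotically optimal levels for both problems. With $k$ freely chosen intervals, it decays as $1/k$.

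## 1 Introduction

Algorithms with predictions usually treat a forecast as untrusted [12]. Sun et al. [1] proposed to use the forecaster's uncertainty quantification (UQ) as well. Their *probabilistic interval prediction* (PIP) asserts that a critical value of the instance lies in a given interval with probability at least $1-\delta$. They design algorithms for ski rental and online search that minimize the DRCR, which is the largest expected ratio over distributions consistent with this assertion.

The DRCR was introduced to interpolate between worst-case and average-case analysis. An empty prediction recovers the worst case. The other end is less clear, because a forecaster who knows the true distribution must still compress it into intervals. This raises the question:

> *How much of the average-case guarantee survives when a distribution is reported through interval predictions, and which intervals should be reported?*

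We measure the largest gap, over all distributions, between the DRCR of the best truthful report and the optimal average-case ratio. The table summarizes our results. Here $\alpha=e/(e-1)$, and $L=\ln(M/m)$ for prices in $[m,M]$. The parameter ranges are given in the theorems.

| Report | Ski rental (additive gap) | Online search (relative gap) |
|---|---|---|
| None | $\alpha-1\approx0.582$ | $\sim L$ |
| Any number of nested PIPs | $\dfrac1{(e-1)e^{1/(e-1)}-1}\approx0.482$ | $\sim L/2$ |
| $k$ quantiles at preset levels | $\sim\sqrt{2\alpha/k}$ | $\sim L\sqrt{(\ln2-\frac12)/k}$ |
| $k$ freely chosen PIPs | $\Theta(1/k)$ | $\Theta(L/k)$ |

**The limits of nested intervals.** Running conformal prediction with a residual score at many confidence levels produces nested intervals. Even the best nested family removes only about 17% of the ski rental gap (Theorem 1). For online search, infinitely many nested PIPs leave asymptotically the same gap as one PIP, whereas two unrestricted PIPs reduce it from $L/2$ to $L/5$ (Theorem 4).

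**Optimal quantile levels.** Quantile reports close the gap, but equally spaced levels are not optimal. Ski rental calls for levels concentrated in the lower tail, and online search for levels concentrated in the upper tail (Theorems 2 and 5).

**A quadratic gain from tailored intervals.** Choosing the intervals for the decision at hand improves $1/\sqrt k$ to $1/k$ (Theorems 3 and 4). For ski rental, this gain disappears if the forecaster does not know the buying cost.

### 1.1 Related Literature

**Decisions from interval predictions.** Yoshinaga and Kawase [2] extend the DRCR to nested predictions. They prove concavity in the accuracies and give a linear program for ski rental. Both [1] and [2] optimize the algorithm for a given report, while we also optimize the report and compare the result with the average case. Kiyani et al. [14] show that prediction sets suffice for agents with a value-at-risk objective. Wang and Dobriban [3] characterize the single prediction set that minimizes robust expected loss. To our knowledge, the gaps in the last three rows of the table have not been determined before.

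**Distributional information.** Our benchmark is the average-case ratio of [6, 7]. Ski rental with sampled or inaccurate distributions is studied in [8, 9, 10, 16]. Closest in spirit is the work of Megow, Stein and Verschae [4], who compare quantiles, moments and linear sketches for binary search in a sorted array. They evaluate realized cost against the optimum for the true distribution, whereas we evaluate the guarantee that a report certifies. Agrawal, Feng and Tang [5] optimize quantile partitions for quality disclosure.

**Techniques.** We use several known ideas: exponential purchase distributions [11, 12], delaying a purchase to gain robustness [8, 9, 10], and rising price sequences [13]. The sums of square roots in our search bounds parallel Arıkan's guessing inequality [15]. Inequality (5) is a variant of Stechkin's inequality for sparse approximation.

## 2 The Value of a UQ Report

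### 2.1 Reports and Formats

The *profile* $r_A(v)\ge1$ of an algorithm $A$ is its worst ratio over instances with critical value $V=v$. For randomized algorithms, the ratio uses expected cost or profit.

A *report* $\theta$ is a collection of PIPs $(J;\delta)$, where $J$ may be any interval, including an open or unbounded one. Its ambiguity set $\mathcal D_\theta$ consists of the distributions $\xi$ with $\xi(J)\ge1-\delta$ for every PIP in $\theta$. The report is *valid* for $\xi$ if $\xi\in\mathcal D_\theta$. Define

$$
\mathrm{DRCR}(\theta)=\inf_A\sup_{\xi\in\mathcal D_\theta}\mathbb E_\xi r_A,
\qquad
\mathrm{AVG}(\xi)=\inf_A\mathbb E_\xi r_A .
$$

In particular, $\mathrm{DRCR}(\theta)\ge\mathrm{AVG}(\xi')$ for every $\xi'\in\mathcal D_\theta$.

**Definition 1.** We consider three formats.

- $\mathsf N$ allows any collection of PIPs whose intervals are totally ordered by inclusion.
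- $\mathsf F_k$ allows any collection of at most $k$ PIPs.
- $\mathsf Q_\tau$ fixes levels $0<\tau_1<\dots<\tau_k<1$ before $\xi$ is known. With $Q_\xi(u)=\inf\{v:\xi(V\le v)\ge u\}$ and $q_j=Q_\xi(\tau_j)$, it reports $\mathbb P(V\le q_j)\ge\tau_j$ and $\mathbb P(V\ge q_j)\ge1-\tau_j$ for each $j$.

Let $D_{\mathcal F}(\xi)$ be the infimum of the DRCR over reports in format $\mathcal F$ that are valid for $\xi$. Optimal ratios are bounded for ski rental and grow with $L$ for online search, so we use

$$
\mathrm{gap}_{\rm sr}(\mathcal F)=\sup_\xi\,[D_{\mathcal F}(\xi)-\mathrm{AVG}(\xi)],
\qquad
\mathrm{gap}_{\rm os}(\mathcal F)=\sup_\xi\frac{D_{\mathcal F}(\xi)}{\mathrm{AVG}(\xi)}-1 .
$$

We write $\mathrm{gap}(\mathsf Q_k)$ for the infimum over all choices of $k$ levels.

### 2.2 A Majorant-Based Approach

For a quantile report, put $n=k+1$, $\tau_0=0$, $\tau_n=1$ and $s_j=1-\tau_j$. Let $q_0$ and $q_n$ be the ends of the domain. The *cell* $C_j=[q_{j-1},q_j]$ has *weight* $\Delta_j=\tau_j-\tau_{j-1}$. We write $\langle a\rangle$ for the point mass at $a$.

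**Proposition 1.** *Let $r$ be a profile and $\xi$ a distribution.*

(a) *If $\varphi\ge r$ and all sublevel sets of $\varphi$ are intervals, then $D_{\mathsf N}(\xi)\le\mathbb E_\xi\varphi$.*

(b) *If $\varphi\ge r$ is constant on each of $k$ intervals partitioning the domain, then $D_{\mathsf F_k}(\xi)\le\mathbb E_\xi\varphi$.*

(c) *Every $\xi'$ satisfying the quantile report of $\xi$ is a mixture $\sum_j\Delta_j\nu'_j$ with $\nu'_j$ supported on $C_j$. Moreover, for every interval $J$,*

$$
\xi'(J)-\xi(J)\le2\max_{j:\,C_j\cap J\ne\emptyset}\Delta_j,
\qquad
\mathbb E_{\xi'}r-\mathbb E_\xi r\le \mathrm{TV}(r)\max_j\Delta_j ,
$$

*where $\mathrm{TV}$ denotes total variation.*

(d) *Let $\xi=(1-s)\langle a\rangle+s\langle b\rangle$ with $a<b$. A valid nested report is satisfied either by every distribution on $[a,b]$ with mass at least $s$ at $b$, or by every distribution on $[a,b]$ with mass at least $1-s$ at $a$.*

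Thus nested intervals certify valley-shaped majorants of a profile, and free intervals certify step functions. With preset quantiles, the algorithm must also be modified so that its profile varies little. Balancing the cost of this modification against the remaining variation gives the square-root rate.

## 3 Ski Rental Problem with UQ Reports

**Problem statement.** We use the continuous problem, scaled so that the buying cost is $B=1$. The critical value is the season length $N\in(0,\infty)$. The threshold algorithm $y\in[0,\infty]$ buys at time $y$ if the season is still running. Its cost is $c_y(N)=N$ for $N\le y$ and $c_y(N)=1+y$ otherwise. Its profile is $r_y(N)=c_y(N)/\min\{N,1\}$. A randomized algorithm is a mixture of thresholds, and the optimal worst-case ratio is $\alpha$ [11].

### 3.1 Nested Intervals

**Theorem 1.** *For ski rental,*

$$
\mathrm{gap}_{\rm sr}(\mathsf N)=\frac1{(e-1)e^{1/(e-1)}-1}=0.4819\ldots
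$$

The hard distribution describes a season that is either very short or very long. A skier who knows this rents briefly and then buys, with ratio close to 1. The useful fact is that intermediate lengths are unlikely, and nested intervals cannot express it.

### 3.2 Optimal Quantile Levels

**Theorem 2.** *For ski rental, $\mathrm{gap}_{\rm sr}(\mathsf Q_k)=\sqrt{2\alpha/k}+O(k^{-5/8})$. This bound is attained by the levels with*

$$
(s_j+\kappa)^2=\kappa^2+(1+2\kappa)(1-j/n),\qquad\kappa=n^{-1/4}.
$$

The levels are approximately $\tau_j=1-\sqrt{1-j/n}$. The algorithm hedges against uncertainty inside a cell by delaying its purchase. A delay is most expensive when the season is likely to continue, so low quantiles must be resolved most finely.

### 3.3 Freely Chosen Intervals

**Theorem 3.** *For ski rental, $\mathrm{gap}_{\rm sr}(\mathsf F_k)=\Theta(1/k)$. If one report must serve every buying cost $B$, then*

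$$
\sup_\xi\ \inf_{\theta\in\mathsf F_k\text{ valid for }\xi}\ \sup_{B>0}\ [\mathrm{DRCR}_B(\theta)-\mathrm{AVG}_B(\xi)]=\Theta(1/\sqrt k).
$$

The faster rate holds although profiles are unbounded. The reason is that optimality of a threshold forces its ratio to have a quadratically decaying tail. Proofs for this section are in Appendix B.

## 4 Online Search Problem with UQ Reports

**Problem statement.** A trader sells one divisible unit at prices arriving in $[m,M]$. Anything unsold is liquidated at the last price. The critical value is the maximum price $V$. We scale so that $m=1$ and $M=e^L$.

As in [1, Section 4], it suffices to consider algorithms given by a probability measure $G$ of reservation prices on $[1,M]$. Such an algorithm earns at least

$$
P(V)=1+\int_{[1,V]}(z-1)\,G(dz).
$$

On sequences that rise continuously to $V$ and then drop to 1, every online algorithm is dominated by one of this form. The profile is $r(V)=V/P(V)$.

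### 4.1 Nested and Freely Chosen Intervals

**Theorem 4.** *As $L\to\infty$,*

$$
\mathrm{gap}_{\rm os}(\mathsf N)\sim\mathrm{gap}_{\rm os}(\mathsf F_1)\sim L/2,
\qquad
\mathrm{gap}_{\rm os}(\mathsf F_2)\sim L/5 .
$$

*For all $L\ge1$ and $k\ge1$, $\mathrm{gap}_{\rm os}(\mathsf F_k)=\Theta(L/k)$.*

A small average-case ratio forces most of the probability into a few short ranges of log-price. For $k\le L$, the forecaster reports the $k$ heaviest such ranges.

### 4.2 Optimal Quantile Levels

Let $\Phi(s)=\int_0^s(1+\sqrt t)^{-2}dt$, so that $\Phi(1)=2\ln2-1$.

**Theorem 5.** *For $L\ge128$ and $1\le k\le M$, $\mathrm{gap}_{\rm os}(\mathsf Q_k)=\Theta(L/\sqrt k)$. If $k\to\infty$ and $k=o(L^2)$, then*

$$
\mathrm{gap}_{\rm os}(\mathsf Q_k)\sim L\sqrt{\frac{\ln2-1/2}{k}} .
$$

*Both bounds are attained by the levels with $\Phi(s_j)=\Phi(1)(1-j/n)$.*

Some upper limit on $k$ is necessary. Every profile has total variation at most $2M$, so Proposition 1(c) also gives a gap of $O(M/k)$. Proofs for this section are in Appendix C.

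## 5 Concluding Remarks

In both problems, the format of a UQ report determines whether the DRCR converges to the average-case ratio, and at what rate. The failure of nested reports depends on their sets being intervals. The sublevel sets of an optimal profile are nested and certify the average-case ratio exactly, but they may be disconnected.

Our gaps concern certified guarantees, and an algorithm may perform better than its DRCR on a particular distribution. The leading constants for $\mathsf F_k$ as $k\to\infty$ remain open.

## A Proof of Proposition 1

(a) Report every sublevel set of $\varphi$ with its exact probability. Under any distribution satisfying the report, $\varphi(V)$ is stochastically no larger than under $\xi$.

(b) Report the $k$ intervals with their exact probabilities. These sum to 1, so they determine the expectation of $\varphi$.

(c) The reported inequalities give $Q_{\xi'}(u)\in C_j$ for $\tau_{j-1}<u<\tau_j$. This proves the mixture representation, which applies to $\xi$ as well. Only cells that meet $J$ without being contained in it contribute to $\xi'(J)-\xi(J)$, and there is at most one at each end of $J$. For the last inequality, the oscillations of $r$ over the cells sum to at most $\mathrm{TV}(r)$.

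(d) A valid PIP containing neither atom is vacuous, and one containing both atoms contains $[a,b]$. By nesting, all the remaining intervals contain the same atom. ∎

## B Technical Proofs for Ski Rental

### B.1 Preliminaries

For $\lambda\in(0,1]$, let $Z$ have density $e^z/(e^\lambda-1)$ on $[0,\lambda]$. Put $\gamma=1/(1-e^{-\lambda})$ and $\eta=\gamma\lambda$. Integration gives $\mathbb E\,c_Z(N)=\gamma\min\{N,\lambda\}$. For $y\le1$, the delayed threshold $y+Z$ therefore has profile

$$
r_{y,\lambda}(N)=
\begin{cases}
1,&N\le y,\\[2pt]
\dfrac{y+\gamma\min\{N-y,\lambda\}}{\min\{N,1\}},&N>y.
\end{cases}
\tag{1}
$$

This profile is nondecreasing up to $y+\lambda$ and nonincreasing afterwards. It is at most $\max\{\gamma,y+\eta\}$, and also at most $(y+\eta)/\min\{N,1\}$. We have $\gamma\le1+1/\lambda$ and $\eta=1+\lambda/2+O(\lambda^2)$. Also $\eta\le\alpha$, and $\gamma=\eta=\alpha$ when $\lambda=1$.

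The map $y\mapsto\mathbb E_\xi r_y$ is lower semicontinuous on $[0,\infty]$ by Fatou's lemma, so it has a minimizer. For a minimizer $y$, write

$$
s=\xi(N>y),\qquad w=\mathbb E_\xi\big[\mathbf 1_{N>y}/\min\{N,1\}\big].
$$

**Lemma 1.** (a) *If $y\le1$, then $\mathrm{AVG}(\xi)=1-s+(1+y)w$ and $s\le w\le\alpha s$. Moreover, $\xi(r_y>t)\le8\alpha/t^2$ for $t\ge4$.*

(b) *If $y>1$, then $\xi(r_y>t)\le e^{2-t}$ for all $t$.*

*Proof.* (a) The formula and the inequality $s\le w$ are immediate. Comparing $r_y$ with $r_{y,1}$ gives $(1+y)w\le(\alpha+y)s$, so $w\le\alpha s$.

For $y<x\le1/2$, comparison with the threshold $x$ gives

$$
(1/x-1)\,\xi(y<N\le x)\le(x-y)w\le\alpha x .
$$

Thus $\xi(y<N\le x)\le2\alpha x^2$. Finally, $r_y(N)>t\ge4$ implies $y<N<2/t$.

(b) Let $R=r_y(N)$ and $h(x)=\mathbb E(R-x)^+$. For $1\le x<y$, the events $R>x$ and $N>x$ coincide, and comparison with the threshold $x$ gives $h(x)\le\xi(R>x)$. For $x\ge y$, the same inequality follows from $R\le1+y$.

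Hence $h\le-h'$ almost everywhere on $[1,\infty)$. Since $h(1)\le\alpha-1<1$, we get $h(x)\le e^{1-x}$. For $t\ge2$, it follows that $\xi(R>t)\le h(t-1)\le e^{2-t}$. For $t<2$ the claim is trivial. ∎

Let $X_0$ be a standard exponential variable. For a positive random variable $X$, define $m_X=\mathbb E\min\{X,1\}$ and the distribution

$$
\mu_X(dx)=\min\{x,1\}\,\mathbb P(X\in dx)/m_X .
$$

**Lemma 2.** *If $X\ge\min\{X_0,K\}$ with $K\in(0,\infty]$, then $\mathrm{AVG}(\mu_X)\ge(1-e^{-K})/m_X$.*

*Proof.* We have $\mathbb E_{\mu_X}r_y=\mathbb E\,c_y(X)/m_X$, and $c_y$ is nondecreasing. Direct integration shows that $\mathbb E\,c_y(\min\{X_0,K\})$ equals 1 for $y<K$ and $1-e^{-K}$ otherwise. ∎

### B.2 Proof of Theorem 1

Set $\lambda=\alpha-1$, $s^*=1/(e^\lambda-\lambda)$ and $g=\lambda s^*$. Then $g$ is the claimed value, and

$$
(1-s^*)\gamma+s^*\eta=s^*e^\lambda=1+g .
$$

**Upper bound.** Let $y$ be optimal for $\xi$. If $y>1$, then $r_y$ is nondecreasing, and Proposition 1(a) gives zero gap.

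Otherwise let $x=w-s\ge0$. We apply Proposition 1(a) to two monotone functions. The first equals 1 on $(0,y]$ and $\alpha+y$ afterwards, and it majorizes $r_{y,1}$. It gives

$$
D_{\mathsf N}(\xi)-\mathrm{AVG}(\xi)\le\lambda s-x=g+\lambda(s-s^*)-x .
$$

The second is $r_{0,\lambda}$, whose mean is at most $(1-s)\gamma+\eta w$. It gives

$$
D_{\mathsf N}(\xi)-\mathrm{AVG}(\xi)\le g-(\gamma-\eta)(s-s^*)+(\eta-1)x .
$$

If both bounds exceeded $g$, we would have $s>s^*$ and $\gamma-\eta<(\eta-1)\lambda$. This is false, since $\gamma-\eta>0.94$ and $(\eta-1)\lambda<0.19$.

**Lower bound.** We let $\epsilon\to0$ and $K\to\infty$. Define $X_1=\max\{X_0,\epsilon\}$ if $X_0\le\lambda$, and $X_1=K$ otherwise. Let $X_2$ be $X_0$ clipped to $[\epsilon,K]$. Then $m_{X_1}\to1-\lambda e^{-\lambda}$ and $m_{X_2}\to1/\alpha$. Also $s:=\mu_{X_1}(\{K\})\to s^*$.

Take $\xi=(1-s)\langle\epsilon\rangle+s\langle K\rangle$. The threshold $\epsilon$ shows that $\mathrm{AVG}(\xi)\le1+\epsilon$. By Proposition 1(d), every valid nested report is satisfied by $\mu_{X_1}$ or by $(1-s)\langle\epsilon\rangle+s\mu_{X_2}$. Lemma 2 bounds their average-case ratios from below by quantities tending to $s^*e^\lambda$ and $1-s^*+s^*\alpha$, respectively. Both limits equal $1+g$. ∎

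### B.3 Proof of Theorem 2

Assume throughout that $n$ is large.

**Upper bound.** The stated levels satisfy

$$
\Delta_j=\frac{1+2\kappa}{n(s_{j-1}+s_j+2\kappa)}=O(n^{-3/4}),
\qquad
\Delta_j\le\frac{1+2\kappa}{n(2s_{j-1}+\kappa)},
\tag{2}
$$

where the second bound uses $\Delta_j\le\kappa$. Let $y$ be optimal for $\xi$, and let $\xi'$ satisfy the report of $\xi$.

*Case I: $y>1$.* Use the threshold $Y=\min\{y,2+\ln n\}$. If $Y<y$, then $r_Y\le r_y+\mathbf 1_{r_y>Y}$. Lemma 1(b) therefore gives $\mathbb E_\xi r_Y\le\mathrm{AVG}(\xi)+1/n$. By Proposition 1(c), replacing $\xi$ by $\xi'$ adds $O(n^{-3/4}\ln n)$.

*Case II: $y\le1$.* Put $\sigma=s+\kappa/2$ and $\lambda=\sigma^{-1}\sqrt{2/(\alpha n)}=O(n^{-1/4})$. Use $r=r_{y,\lambda}$. By (1) and Lemma 1(a),

$$
\mathbb E_\xi r-\mathrm{AVG}(\xi)\le(\eta-1)w\le(1+O(\lambda))\sqrt{\alpha/(2n)} .
$$

The sets $J_t=\{r>t\}$ are intervals, and

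$$
\mathbb E_{\xi'}r-\mathbb E_\xi r=\int_1^\infty[\xi'(J_t)-\xi(J_t)]\,dt .
$$

By Proposition 1(c) and (2), the range $t\le n^{1/8}$ contributes $O(n^{-5/8})$.

For larger $t$, we have $J_t\subseteq(y,3/t)$ because $y+\eta<3$. Also $\xi(y<N<3/t)\le3w/t\le5s/t$. A cell $C_j$ meeting $J_t$ has $q_{j-1}<3/t$, and therefore

$$
s_{j-1}\ge\xi(N>q_{j-1})\ge s(1-5/t).
$$

By (2), the integrand is at most $(1+O(n^{-1/8}))/(n\sigma)$. In this range it vanishes for $t\ge1+1/\lambda$. Since $1/(n\sigma\lambda)=\sqrt{\alpha/(2n)}$, the total gap is at most $\sqrt{2\alpha/n}+O(n^{-5/8})$.

**Lower bound.** Fix any levels, and extend them by $s_{-1}=1$ and $s_{k+2}=0$. Sum $s_{j-1}^2-s_{j+1}^2$ over those $j\in\{0,\dots,k+1\}$ with $s_{j-1}\ge\kappa$. The sum telescopes to at least $2-2\kappa^2$. Hence some $j$ satisfies

$$
a:=s_{j-1}\ge\kappa,\qquad a(s_{j-1}-s_{j+1})\ge\beta:=\frac{1-\kappa^2}{k+2}.
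$$

These inequalities persist if $j=0$ is replaced by 1, or $j=k+1$ by $k$. So assume $1\le j\le k$.

Let $\lambda=\sqrt{2\beta/\alpha}/a=O(k^{-1/4})$, and let $\epsilon>0$ be small. Set $X=\max\{X_0,\epsilon\}$ if $X_0\le\lambda$, and $X=\max\{X_0,\sqrt\lambda\}$ otherwise. Then $1/\alpha\le m_X\le1/\alpha+\lambda$. For $\xi'=(1-a)\langle\epsilon\rangle+a\mu_X$, Lemma 2 gives

$$
\mathrm{AVG}(\xi')\ge1-a+a/m_X .
$$

For small $\epsilon$ we have $\mathbb E[X\mathbf 1_{X_0\le\lambda}]<\lambda^2/2$, so

$$
u_0:=\xi'(N\le\lambda)<1-a+\beta/a\le\tau_{j+1}.
$$

Define $\xi$ by changing the quantile function of $\xi'$ only on $(0,u_0]$. There, lower it to $\epsilon$ where $u\le\tau_j-\epsilon^2$, and raise it to $\sqrt\lambda$ where $u>\tau_j$. The result is nondecreasing and left-continuous, and it is unchanged at every level. Thus $\xi$ and $\xi'$ have the same report.

Now run the threshold $\epsilon$ under $\xi$. Ranks $u\le1-a$ contribute $1-a$, and ranks $u>u_0$ contribute $(1+\epsilon)ae^{-\lambda}/m_X$. The remaining ranks have mass $O(a\lambda^2)$. They have ratio at most $2/\sqrt\lambda$, except for mass at most $\epsilon^2$ with ratio at most $2/\epsilon$. Letting $\epsilon\to0$, the gap is at least

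$$
\frac{a(1-e^{-\lambda})}{m_X}-O(a\lambda^{3/2})
=a\alpha\lambda\,(1-O(\sqrt\lambda))
=\sqrt{2\alpha/k}-O(k^{-5/8}).\qquad∎
$$

### B.4 Proof of Theorem 3

**Upper bound for known $B$.** We may assume $K:=\lfloor(k+1)/2\rfloor\ge4$. Clip an optimal threshold $y$ to $[1/(K-1),K-1]$, and let $r$ be the resulting profile. Pointwise, $r\le K$ and $r\le\frac K{K-1}r_y$. Lemma 1 then gives $\mathbb E_\xi r^{3/2}=O(1)$.

Let $\varphi=(K/\lfloor K/\sqrt r\rfloor)^2$. Since $\sqrt r/K\le1/2$,

$$
r\le\varphi\le r(1-\sqrt r/K)^{-2}\le r+6r^{3/2}/K .
$$

The function $\varphi$ takes at most $K$ values, and its superlevel sets are intervals. It therefore has at most $2K-1\le k$ constant pieces. Proposition 1(b) gives a gap of $O(1/k)$.

**Lower bound for known $B$.** Consider any distribution with half its mass in $(2/3,1)$ and half at 2. The threshold 0 has expected ratio $\mathbb E[1/\min\{N,1\}]\le5/4$ and is best among thresholds $y\le2/3$. Larger thresholds have expected ratio at least $4/3$. So the threshold 0 is optimal.

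Let $\xi$ be the distribution of this kind that is uniform on $(2/3,1)$. The endpoints of $k$ intervals cut $(2/3,1)$ into at most $2k+1$ pieces, with lengths $h_i$. Compress the mass of each piece uniformly into its left half. The report remains valid. Since $1/N$ has slope at most $-1$ on these pieces, the average-case ratio rises by at least

$$
\sum_i\frac{3h_i}2\cdot\frac{h_i}4\ge\frac1{24(2k+1)} .
$$

**Unknown $B$.** The upper bound follows from Theorem 2 with $\lfloor k/2\rfloor$ quantiles, whose levels do not depend on $B$.

For the lower bound, let $\ln N$ be uniform on $[0,\Lambda]$ under $\xi$, with $\Lambda\to\infty$. The threshold $B/\sqrt\Lambda$ shows that $\mathrm{AVG}_B(\xi)=1+O(\Lambda^{-1/2})$ uniformly in $B$. Given $k$ PIPs, some open interval $J$ below the median has mass $\lambda^2:=1/(4k+2)$ and contains no reported endpoint. Take $B$ to be its geometric midpoint, and rescale so that $B=1$. Then $J=(1/K,K)$ with $K\to\infty$, and $s:=\xi(N\ge K)\ge1/2$.

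Let $X=\max\{X_0,2/K\}$ if $X_0\le\lambda$. Otherwise draw $X$ from $\xi(\cdot\mid N\ge K)$. The measure $se^\lambda m_X\mu_X$ agrees with $\xi$ on $[K,\infty)$. Its remaining mass lies in $J$ and tends to $s(e^\lambda-1-\lambda)<\lambda^2$.

We can therefore rearrange $\xi$ inside $J$ to obtain a distribution $\xi'\ge se^\lambda m_X\mu_X$, which still satisfies the report. Since profiles are at least 1, Lemma 2 gives

$$
\mathrm{AVG}(\xi')-1\ge se^\lambda(1-e^{-K}-m_X)=s\lambda-o(1)\ge\frac{1-o(1)}{2\sqrt{4k+2}} .\qquad∎
$$

## C Technical Proofs for Online Search

### C.1 Preliminaries

The *width* of a price interval $[a,b]$ is $\ln(b/a)$. Write $f(x)=1/r(e^x)$. Suppose a finite measure $\nu$ satisfies $(z-1)\nu([z,M])\le1$ for all $z$. Then Fubini's theorem gives, for every algorithm,

$$
\int P\,d\nu\le\nu([1,M])+1 .
\tag{3}
$$

Taking density $v^{-2}$ on $[e^{x_0},M]$ and mass $1/M$ at $M$ yields

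$$
f(L)+\int_{x_0}^Lf(x)\,dx\le1+e^{-x_0}.
\tag{4}
$$

Consequently, on any interval of width $\ell\to\infty$, every profile reaches at least $(1-o(1))\ell$. To see this, discard the initial part of width $\sqrt\ell$ and apply (4).

**Lemma 3.** *Fix intervals $I_i$ of widths $\ell_i$, and nonnegative weights with $a+\sum_ip_i=1$. A single algorithm has expected ratio at most*

$$
a+\Big(\sum_i\sqrt{p_i(1+\ell_i)}\Big)^2
$$

*under every mixture $a\langle1\rangle+\sum_ip_i\nu_i$ with $\nu_i$ supported on $I_i$.*

*Proof.* We have $r(1)=1$ and $P(v)\ge\int_{[1,v]}z\,G(dz)$. Let $G_i$ consist of a unit atom at the left end of $I_i$ and density $1/z$ on $I_i$, all divided by $1+\ell_i$. For $v\in I_i$, we get $\int_{[1,v]}z\,G_i(dz)=v/(1+\ell_i)$. Mix the $G_i$ in proportion to $\sqrt{p_i(1+\ell_i)}$. ∎

**Lemma 4.** *Given $\xi$, a profile $r$ and $W>0$, there is a partition of $[1,M]$ into consecutive intervals $B_0,B_1,\dots$ of width at most $W$, called bins, whose masses $p_i=\xi(B_i)$ satisfy*

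$$
H:=p_0+\Big(\sum_{i\ge1}\sqrt{p_i}\Big)^2\le(1+2/W)\,\mathbb E_\xi r .
$$

*Proof.* Cut at the log-prices $a_i=a+(i-1)W\le L$ for $i\ge1$, with $a$ uniform on $(0,W]$. Let each bin contain its left end. By (4), $\mathbb E\sum_if(a_i)=W^{-1}\int_0^Lf\le2/W$. Fix a shift with $\sum_if(a_i)\le2/W$.

On $B_i$ with $i\ge1$, we have $1/r\le f(a_i)+G(B_i)$, and these bounds sum to at most $1+2/W$. Apply Cauchy–Schwarz to these bins, and use $r\ge1$ on $B_0$. ∎

We will also use $H\ge1$ and $(\sum_{i\ge0}\sqrt{p_i})^2\le2H$.

### C.2 Proof of Theorem 4

**Upper bounds.** Take the bins of Lemma 4. Report the $k$ heaviest with their exact masses, or all bins if there are fewer. Let $T$ be the unreported mass. We claim that

$$
T\le c_kH,\qquad c_k:=\max_{j\in\mathbb Z_{\ge0}}\frac j{1+(k-1+j)^2}.
\tag{5}
$$

Here $c_1=1/2$ and $c_2=1/5$. Also $c_k\le1/(2k)$, because $1+(k-1+j)^2-2kj=(k-1)^2+(j-1)^2$.

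To prove (5), assume $T>0$ and scale the $p_i$ so that the $k$-th largest is 1. If $B_0$ is unreported, raise $p_0$ to 1, which does not decrease $T-c_kH$, and then exchange $B_0$ with a reported bin of mass 1. We may thus assume that $B_0$ is reported.

Write the sum of $\sqrt{p_i}$ over unreported bins as $j+t$, with $j$ an integer and $t\in[0,1)$. Each term is at most 1, so $T\le j+t^2$. Also $H\ge1+(k-1+j+t)^2$. The resulting upper bound on $T-c_kH$ is convex in $t$ and nonpositive at $t=0$ and $t=1$. This proves (5).

Every distribution satisfying the report is a mixture with weight $p_i$ on each reported bin and weight $T$ on $[1,M]$. Lemmas 3 and 4 give

$$
1+\mathrm{gap}_{\rm os}(\mathsf F_k)\le(1+2/W)\Big(\sqrt{c_k(1+L)}+\sqrt{2(1+W)}\Big)^2 .
$$

Taking $W=\sqrt L$ proves the upper bounds for $k=1,2$. It also proves the bound for $\mathsf N$, since a single PIP is nested. Taking $W=1$ gives $O(L/k)$ for $k\le L$.

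For $k>L$, note that $\ln v+\ln P(v)$ is nondecreasing with values in $[0,2L]$. The preimages of $k$ equal subintervals of $[0,2L]$ are intervals. On each of them, $\ln r=\ln v-\ln P(v)$ varies by at most $2L/k$. Proposition 1(b) gives a gap of at most $e^{2L/k}-1=O(L/k)$.

**Lower bound for nested reports.** The distribution $\frac12\langle1\rangle+\frac12\langle M\rangle$ has average-case ratio 1. By Proposition 1(d), any valid nested report lets half of the mass move to an arbitrary price. Its DRCR is therefore at least $(1-o(1))L/2$.

**Lower bound for two PIPs.** Put mass $1/3$ on each of $1,\sqrt M,M$. Lemma 3 gives $\mathrm{AVG}\le5/3$. Discard any reported interval containing all three atoms, since it imposes no constraint.

If some atom lies in no remaining interval, its mass can move to any price. Otherwise one interval contains 1 and the other contains $M$. If both contain $\sqrt M$, any price can receive mass $1/3$ from the outer atom on its side. If only one does, mass $2/3$ can move freely within an interval of width $L/2$. In every case the DRCR is at least $(1-o(1))L/3$, so the gap is at least $(1-o(1))L/5$.

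**Lower bound for $k$ PIPs.** Define $h$ by $2kh=\ln((e^L-1)/L)$, which lies in $[L/2,L]$. For $0\le i\le2k$, put $u_i=Le^{ih}$ and $v_i=1+u_i$, so that $v_{2k}=M$. Let $\nu$ have mass $1/u_i-1/u_{i+1}$ at $v_i$ for $i<2k$, and mass $1/u_{2k}$ at $M$. Set

$$
A_i=v_i\,\nu(\{v_i\}),\qquad Z=1+1/L,\qquad A=\sum_iA_i=Z+2k(1-e^{-h}).
$$

Let $\xi(\{v_i\})=A_i/A$ and $c=A/Z$. Then $c\le1+L=v_0$. Sell $(v_0/c-1)/u_0$ at $v_0$, and $(1-e^{-h})/c$ at each later $v_i$. These amounts sum to 1 and give $P(v_i)=v_i/c$. Hence $\mathrm{AVG}(\xi)\le c$.

Call $i<2k$ *free* if every reported interval containing $v_i$ contains $[v_i,v_{i+1})$. Each interval prevents at most one index from being free, so at least $k$ indices are free. Put $z=k(1-e^{-h})\ge1-e^{-1/4}>1/5$. The free atoms have total $\xi$-mass $U\ge z/(2+2z)\ge1/12$.

Obtain $\nu'$ from $\nu$ by replacing each free atom with density $(v-1)^{-2}$ on $[v_i,v_{i+1})$. By (3), $\int P\,d\nu'\le Z$. Let $A'_i$ be the integral of $v$ over the $i$-th part of $\nu'$. For free $i$, since $u_i\ge1$,

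$$
\frac{A'_i}{A_i}\ge\frac12\Big(1+\frac h{1-e^{-h}}\Big)\ge1+\frac h4 .
$$

For all other $i$, $A'_i=A_i$. Let $\xi'$ distribute mass $A_i/A$ over the $i$-th part in proportion to $v\,\nu'(dv)$. It satisfies the report, and Cauchy–Schwarz gives

$$
\mathrm{AVG}(\xi')\ge\frac{\big(\sum_i\sqrt{A_iA'_i}\big)^2}{AZ}
\ge c\Big(1+U\big(\sqrt{1+h/4}-1\big)\Big)^2
\ge c\,(1+U^2h/4).
$$

Since $h\ge L/(4k)$, the gap is $\Omega(L/k)$. ∎

### C.3 Proof of Theorem 5

Put $\rho=\Phi(1)/n$. The stated levels satisfy $\Delta_j\le\rho(1+\sqrt{s_{j-1}})^2\le4\rho$.

**Upper bound for $k\le L^2$.** Take the bins of Lemma 4, and write $\xi=\sum_j\Delta_j\nu_j$ as in Proposition 1(c). Call a cell *long* if its width exceeds $W$. Let $\omega_i\le p_i$ be the mass that long cells contribute to $B_i$, and let $\omega=\sum_i\omega_i$. We claim that, uniformly as $k\to\infty$,

$$
\omega\le(1+o(1))\sqrt{\rho/2}\;H .
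\tag{6}
$$

A bin meets at most two long cells, so $\omega_0\le8\rho$. Put $s=1-p_0$. A cell $C_j$ meeting a bin other than $B_0$ has $p_0\le\xi(V<q_j)\le\tau_j$, and hence $s_{j-1}\le s+4\rho$. For $i\ge1$, it follows that

$$
\omega_i\le D^2,\qquad D:=\sqrt{2\rho}\,\big(1+\sqrt{s+4\rho}\big).
$$

For $i\ge1$, let $x_i=\sqrt{p_i}$ and $y_i=\omega_i/D\le\min\{x_i,D\}$. With $z=\sum_iy_i$,

$$
\sqrt s=\|x\|_2\le\|x-y\|_1+\|y\|_2\le\|x\|_1-z+\sqrt{Dz}.
$$

Since $H=1-s+\|x\|_1^2$, the triangle inequality in the plane gives

$$
\sqrt H\ge\sqrt{1-s+(\sqrt s+z)^2}-\sqrt{Dz}\ge(1-\sqrt D)\sqrt{2z(1+\sqrt s)} .
$$

The last step uses $1+z^2\ge2z$. Substituting into $\omega\le8\rho+Dz$ and using $H\ge1$ proves (6). As $\omega\le1$, we also have $\omega=O(H/\sqrt k)$ for every $k$.

Now let $\xi'=\sum_j\Delta_j\nu'_j$ satisfy the report. For each cell that is not long, assign the fraction $\nu_j(B_i)$ of its component to bin $i$. The mass assigned to bin $i$ is $p_i-\omega_i$, and it lies in a fixed interval of width at most $3W$ around $B_i$. The remaining mass is $\omega$. By Lemma 3,

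$$
D_{\mathsf Q_\tau}(\xi)\le\Big(\sqrt{\omega(1+L)}+\sqrt{2H(1+3W)}\Big)^2 .
$$

Combine this with (6) and Lemma 4. The choice $W=1$ gives a gap of $O(L/\sqrt k)$. When $k\to\infty$ and $k=o(L^2)$, the choice $W=(L/\sqrt k)^{1/2}$ gives $(1+o(1))L\sqrt{\rho/2}$, as claimed.

**Upper bound for $k>L^2$.** By Lemma 3, some algorithm has ratio at most $1+L$ everywhere. Mix it with weight $\epsilon=L/(2\sqrt k)$ into an algorithm with profile $r$. The new profile $\tilde r$ is at most $r/(1-\epsilon)$ and at most $R:=(1+L)/\epsilon$.

Since profit is nondecreasing, $\tilde r$ increases at rate at most $R$ per unit of log-price. It starts at its minimum value 1, so $\mathrm{TV}(\tilde r)\le2LR$. Proposition 1(c) gives a gap of $O(\epsilon+\rho LR)=O(L/\sqrt k)$.

**A general lower bound.** Fix any levels. Suppose that a window $(a,a+d)\subseteq(0,1)$ contains at most $b$ of them, and put $s=1-a-d$. We claim that for every $x_0\in(0,L)$,

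$$
1+\mathrm{gap}_{\rm os}(\mathsf Q_\tau)\ge
\frac{a+\big(\sqrt s+\sqrt{d(L-x_0)}\big)^2/(1+e^{-x_0})}
{a+\big(\sqrt s+\sqrt{d(b/2+1)}\big)^2}.
\tag{7}
$$

Let $\xi'$ have mass $a$ at 1, mass $s$ at $M$, and mass $d$ spread log-uniformly over $[e^{x_0},M]$. By (4) and Cauchy–Schwarz, $\mathrm{AVG}(\xi')$ is at least the numerator.

List the ends of the window and the levels inside it as $a=u_0<\dots<u_t=a+d$. Define $\xi$ by changing the quantile function only on $(a,a+d]$, as follows.

- For odd $i$, use the value $Q_{\xi'}(u_i)$ on $(u_{i-1},u_i]$. If $i<t$, also use it on $(u_i,u_{i+1}-\epsilon]$.
- For even $i\ge2$, use the value $Q_{\xi'}(u_i)$ on $(u_i-\epsilon,u_i]$.

Then $\xi$ and $\xi'$ have the same report. In $\xi$, the window consists of at most $b/2+1$ atoms, plus finitely many atoms of mass $\epsilon$. By Lemma 3 and Cauchy–Schwarz, $\mathrm{AVG}(\xi)$ is at most the denominator plus a term that vanishes as $\epsilon\to0$. This proves (7).

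**The leading constant.** Put $\rho'=(1-k^{-1/4})\Phi(1)/k$. Starting from $t_0=0$, let $d_i=\sqrt{2\rho'}(1+\sqrt{t_i})$ and $t_{i+1}=t_i+d_i$, for as long as $t_{i+1}\le1$. For large $k$,

$$
\sum_i\frac2{d_i}=\frac1{\rho'}\sum_i\frac{d_i}{(1+\sqrt{t_i})^2}\ge\frac{\Phi(1)-2\sqrt{2\rho'}}{\rho'}>k .
$$

So some window $(1-t_{i+1},1-t_i)$ contains at most $2/d_i$ levels. Apply (7) to it with $x_0=\sqrt L$. The numerator is at least $(1-o(1))d_iL$, and the denominator is at most $(2+o(1))(1+\sqrt{t_i})$. Their ratio is at least $(1-o(1))L\sqrt{\rho'/2}$. This tends to infinity when $k=o(L^2)$, and it matches the upper bound.

**The order of the gap for $k\le M$.** Let $j=\lfloor\min\{\sqrt k,L/32\}\rfloor\ge1$. Split $(0,1/2)$ into $\lceil(k+1)/j\rceil$ equal windows. One of them contains at most $j-1$ levels. It has $s\ge1/2$ and $j/(4k)\le d\le j/(2k)$.

Apply (7) with $b=j-1$ and $x_0=L/2$, and put $z=\sqrt{dL/2}$. Since $d(b/2+1)\le dj\le\min\{1/2,z^2/16\}$, the denominator is at most 3. Also $z^2\ge L/(8k)\ge16e^{-L}$. The numerator therefore exceeds the denominator by at least

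$$
(1-e^{-L/2})(\sqrt s+z)^2-(\sqrt s+z/4)^2
\ge z+\tfrac{15}{16}z^2-2e^{-L/2}(1+z^2)
\ge\tfrac12(z+z^2).
$$

If $\sqrt k\le L/32$, then $z^2\ge L/(16\sqrt k)$. Otherwise $z^2\ge L^2/(512k)$. In both cases the gap is $\Omega(L/\sqrt k)$. ∎
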